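# STRATEGIC TRANSFER WITH HETEROGENEOUS BIDDERS: AN EXPLICIT ROBUST EQUILIBRIUM AND SHARP BOUNDS FROM SECOND-PRICE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder in a second-price exchange learns the distribution of the highest competing value. It does not learn how many rivals generate this distribution or how they differ, and first-price bids depend on both. We determine what can nevertheless be transferred. When all bidders maximize their worst-case profit over the possible compositions of the market, the first-price auction has an essentially unique distributionally robust equilibrium, and it is explicit for arbitrary continuous heterogeneous value distributions. The same policy is an exact global (ex ante) robust equilibrium, also in the presence of estimation error. When the rivals instead know the market and play a Bayesian Nash equilibrium, the highest competing bid lies stochastically between the bids produced by one merged rival and by a Poisson fringe. Both bounds are sharp.

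## 1. Introduction

This paper asks how much of first-price bidding is determined by second-price data when bidders are heterogeneous.

The question comes from online advertising. A demand-side platform can estimate the distribution of the highest competing value on a second-price exchange. It wants to use this estimate on a first-price exchange, where its rivals may be doing the same. Si, Gultekin, Blanchet and Flores [19] studied this task through two concepts. In a *distributionally robust Nash equilibrium* (DRNE), the worst case is chosen separately for each value. In a *global* one (GDRNE), it is chosen once for all values. For identical bidders they computed the first exactly, and the second to first order in the radius of ambiguity. For heterogeneous bidders they gave a heuristic for the first and left the second open.

Heterogeneity brings an uncertainty that more data of this kind cannot remove. With independent values, the highest competing value has distribution function $H=A_1\cdots A_N$. Second-price profit depends only on this product, whereas the first-price equilibrium depends on its factors. Even when the factors are known, closed forms exist only in special cases [8].

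Our first contribution is to show that treating the factors as unknown makes the asymmetric auction solvable. Let $A$ be a bidder's own value distribution and $r$ the reserve price. The distribution $F=AH$ of the highest value is the same for all bidders. In the robust equilibrium, a bidder with value $u$ bids $s(z)$, where
$$
s(z)=z-\frac{\int_r^zF(x)\,dx}{F(z)}\qquad\text{and}\qquad z\in\arg\max_{r\le x\le u}\,(u-s(x))H(x).
$$
This policy is both a DRNE and a GDRNE. Verifying it is short. The main work is to prove that there is no other DRNE.

Our second contribution concerns the standard model, in which the market is common knowledge. For given $A$ and $H$, we find the stochastically smallest and largest equilibrium distributions of the highest competing bid, over all numbers of rivals, all asymmetries and all equilibria.

Section 2 sets up the model and Section 3 gives the two theorems. Section 4 compares them with earlier work. Section 5 contains examples, Section 6 discusses small bidders, and Section 7 concludes.

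## 2. Preliminaries and Assumptions

Fix a reserve price $r\ge0$ and a bound $\bar u>r$ on values. Let $\mathcal D$ be the set of continuous nondecreasing functions $A:[r,\infty]\to(0,1]$ that equal $1$ on $[\bar u,\infty]$. These are our value distributions. The number $A(r)>0$ is the probability that the value does not exceed the reserve. We use the convention $1/0=\infty$.

**Assumption 1.**

1. A *market* $M=(A_1,\dots,A_k;C)$ has $k\ge0$ *large bidders*, whose values are independent with distributions $A_j\in\mathcal D$.
2. It also has an independent *fringe* with distribution $C\in\mathcal D$. Fringe values form a Poisson process on $(r,\bar u]$ with intensity $d\log C$, and fringe bidders use a common strategy.
3. Bidders with value at most $r$ stay out. The others bid in $[r,\infty)$. The highest bidder wins and pays its bid.

The highest fringe value has distribution $C$, so the highest value overall has distribution $F_M=C\prod_jA_j$. When $C\equiv1$ we call the market an *ordinary auction*. The fringe is the limit of $N$ bidders with distribution $C^{1/N}$. As in any Poisson game [16], a fringe bidder's opponents are distributed as the whole market.

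For a nondecreasing winning probability $W:[r,\infty)\to(0,1]$ and $u>r$, write
$$\mathrm{BR}_W(u)=\arg\max_{b\ge r}\,(u-b)W(b).$$

**Lemma 1.**

(a) *If $b\in \mathrm{BR}_W(u)$, then $u-b\ge(u-r)W(r)>0$.*

(b) *If also $u'>u$ and $b'\in \mathrm{BR}_W(u')$, then $b'\ge b$.*

(c) *If $c>r$ and $W(c+)>W(c-)$, then for some $h>0$ no set $\mathrm{BR}_W(u)$ meets $(c-h,c)$.*

*Proof.* For (a), compare $b$ with the bid $r$. For (b), adding the two optimality inequalities gives $W(b')\ge W(b)$. If $b'<b$, then $b'$ would beat $b$ at value $u$.

For (c), let $h<(c-r)/2$ and $b\in\mathrm{BR}_W(u)\cap(c-h,c)$. By (a), $u-b\ge d:=W(r)(c-r)/2$. Bids decreasing to $c$ earn, in the limit, $(u-c)W(c+)\ge(1-h/d)(u-b)W(c+)$. For small $h$ this exceeds $(u-b)W(c-)$, a contradiction. □

## 3. Strategic Transfer with Heterogeneous Bidders

### 3.1. Distributionally Robust Nash Equilibria

Here nobody knows the composition of the market. A large bidder knows its own distribution, and all bidders know a band containing the distribution of the highest value.

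**Assumption 2.** We are given $F\in\mathcal D$, strictly increasing on $[r,\bar u]$, a function $\bar F\ge F$, and an integer $n\ge1$. A market is *admissible* if it has at most $n$ large bidders and $F\le F_M\le\bar F$.

Perfect estimation is the case $\bar F=F$. Let $\mathcal A$ be the set of distributions that a large bidder can have in an admissible market. A *policy* consists of a measurable bid function $\beta_A$ on $(r,\bar u]$ for each $A\in\mathcal A$, and one such function $\sigma$ for the fringe. No regularity in $A$ is imposed.

Given a policy, let $W^M(b)$ be the probability that nobody in $M$ bids $b$ or more. If $M$ contains a large bidder with distribution $A$, let $W_A^M(b)$ be the same probability for that bidder's opponents. Thus a robust bidder counts ties as losses. Put
$$
W(b)=\inf_MW^M(b),\qquad W_A(b)=\inf_{M\ni A}W^M_A(b),
$$
where the infima run over admissible markets. Both functions are nondecreasing and at least $F(r)$.

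**Definition 1.** A policy is a *DRNE* if $\sigma(u)\in\mathrm{BR}_W(u)$ and $\beta_A(u)\in\mathrm{BR}_{W_A}(u)$ for all $A\in\mathcal A$ and $u\in(r,\bar u]$.

**Definition 2.** A policy is a *GDRNE* if each $\beta_A$ maximizes
$$
\inf_{M\ni A}\int_{(r,\bar u]}(u-\beta(u))\,W_A^M(\beta(u))\,dA(u)
$$
over bid functions $\beta$, and $\sigma$ has the same property, with $W^M$ in place of $W_A^M$, for every distribution of a fringe bidder's own value.

Let $I(u)=\int_r^uF(x)\,dx$ and $s(u)=u-I(u)/F(u)$. For $u,z\in[r,\bar u]$,
$$
(u-s(z))F(z)=I(u)-\int_z^u\big(F(x)-F(z)\big)\,dx\le I(u),\tag{1}
$$
with equality only at $z=u$. The function $s$ is continuous and strictly increasing, with $s(r)=r$. We set $s^{-1}(b)=\bar u$ for $b>s(\bar u)$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

(i) *A policy is a DRNE if and only if $\sigma=s$ and, for all $A\in\mathcal A$ and $u\in(r,\bar u]$,*
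$$
\beta_A(u)=s(z)\quad\text{for some}\quad z\in\arg\max_{r\le x\le u}\ (u-s(x))\frac{F(x)}{A(x)}.\tag{2}
$$
*For each $A$ the maximizer exists, and it is unique except at countably many $u$.*

(ii) *This policy is a GDRNE, even if randomized deviations are allowed.*

(iii) *The functions $\beta_A$ remain a DRNE and a GDRNE if the admissible markets are instead all ordinary auctions, of any size, with $F\le F_M\le\bar F$.*

The proof uses the strongest fringe that is compatible with given large bidders. For $P\in\mathcal D$ define
$$H_P(z)=\max_{r\le x\le z}F(x)/P(x).$$

**Lemma 2.** *Let $(A_1,\dots,A_k;C)$ be admissible and $P=\prod_jA_j$.*

(a) *$H_P\in\mathcal D$, $H_P\le C$, and $(A_1,\dots,A_k;H_P)$ is admissible. Deleting bidder $j$ and replacing $C$ by $A_jC$ also preserves admissibility.*

(b) *$H_P/F$ is nonincreasing.*

(c) *$H_{P/A_j}\le A_jH_P$.*

*Proof.* The function $H_P$ is the smallest nondecreasing majorant of $F/P$, and $C$ is one such majorant. Hence $F\le PH_P\le PC\le\bar F$. The deletion leaves $F_M$ unchanged. This proves (a).

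If $z\le x\le z'$, then $F(x)/P(x)\le F(z')/P(z)\le H_P(z)F(z')/F(z)$, which gives (b). If $x\le z$, then $A_j(x)F(x)/P(x)\le A_j(z)H_P(z)$, which gives (c). □

*Proof of Theorem 1, except for "only if".* We first claim that (2) describes exactly the best responses to $H_A\circ s^{-1}$. Bids above $s(\bar u)$ are never optimal, so we maximize $(u-s(z))H_A(z)$ over $z\in[r,\bar u]$. The maximum is positive.

At a maximizer $H_A(z)=F(z)/A(z)$, since otherwise a smaller $z$ wins equally often. As $H_A\ge F/A$, the maximizers are exactly those of $(u-s(z))F(z)/A(z)$. For $z>u$ this quantity is less than $I(u)/A(u)$, its value at $z=u$, by (1). The claim follows. By Lemma 1(b), the best-response sets of different values are ordered, so only countably many contain two points.

Now take a policy as in (i). Every large bidder bids at most $s(u)$. Hence, for all admissible $M$,
$$
W^M\ge F\circ s^{-1},\qquad W^M_A\ge (F_M/A)\circ s^{-1}\ge H_A\circ s^{-1}.\tag{3}
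$$
Equality holds at all bids in the admissible markets $(\,;F)$ and $(A;H_A)$, respectively. By (1) and the claim, the policy is a DRNE.

In these two markets no deviation, randomized or not, earns more than the policy. By (3), the policy earns at least as much in every other market. This proves (ii).

In (iii), the set $\mathcal A$ is unchanged and (3) still holds. Let $M_N$ consist of $A$ and $N$ rivals with distribution $H_A^{1/N}$. A rival's maximizer $z_N(u)$ in (2) satisfies
$$(u-s(z_N))F(z_N)\ge H_A(r)^{1/N}I(u).$$
By (1), $z_N(u)\to u$. Thus $W_A^{M_N}\to H_A\circ s^{-1}$ pointwise, which gives the DRNE property. The GDRNE property follows as before, using bounded convergence for the positive part of the deviator's profit. □

Necessity is harder. A priori, large bidders might outbid fringe bidders of the same value, and the worst market might change with the bid. Appendix A.1 shows that the harm done by such overbidding cannot decrease as the bid rises. The harm vanishes at the top, so it vanishes everywhere.

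**Remark 1.** The equilibrium bids do not depend on $n$ or $\bar F$, and the band need not be narrow. When $\bar F=F$, the ratio $F/A$ in (2) is the distribution of the highest competing value, so each bidder can compute its bid from its own second-price data. Sufficiency in (i), and part (ii), hold under every tie-breaking rule, because the two worst markets produce no ties.

### 3.2. Transfer against Informed Rivals

Now let the market be common knowledge, and let ties be broken uniformly. An *equilibrium* is a possibly mixed Bayesian Nash equilibrium. We single out a large bidder $0$ with distribution $A$. Its *landscape* $K(b)$ is the probability that no rival bids more than $b$.

**Theorem 2.** *Let $A,H\in\mathcal D$.*

(i) *If bidder $0$ faces a single rival with distribution $H$, an equilibrium exists and the landscape $K_1$ is unique. If it faces only a fringe with distribution $H$, an equilibrium exists and the landscape $K_\infty$ is unique.*

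(ii) *Consider any equilibrium of any market in which the highest rival value has distribution $H'$. If $H'\ge H$, then $K\ge K_\infty$. If $H'\le H$, then $K\le K_1$. In particular, if $H'=H$,*
$$K_\infty(b)\le K(b)\le K_1(b)\qquad\text{for all }b\ge r.$$

(iii) *With $N$ rivals of distribution $H^{1/N}$, the equilibrium landscapes converge pointwise to $K_\infty$. Both bounds are therefore sharp among ordinary auctions.*

Let $B_i(b)$ be the probability that large bidder $i$ stays out or bids at most $b$. Define $B_f$ likewise for the highest fringe bid, and put $B=B_f\prod_iB_i$. The following facts are proved in Appendix A.2.

**Lemma 3.** *In every equilibrium:*

(a) *$B_f$ and all $B_i$ are continuous on $[r,\infty)$. Moreover $B_f(r)=C(r)$, and $B_i(r)=A_i(r)$ for all but at most one $i$.*

(b) *$1/B$ and all $B_i/B$ are convex.*

(c) *On $(r,\infty)$, the functions $\log B$ and $\log B_i$ are locally Lipschitz, and their right derivatives $\rho$ and $\rho_i$ satisfy*
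$$B_i(b)=A_i\Big(b+\frac1{\rho-\rho_i}\Big),\qquad B_f(b)=C\Big(b+\frac1\rho\Big).$$

Write $L=B_0$, so that $K=B/L$. Let $\ell$ and $\kappa$ be the right derivatives of $\log L$ and $\log K$. Every large rival $j$ has $\ell\le\rho-\rho_j\le\ell+\kappa=\rho$. Multiplying the rivals' identities in Lemma 3(c) gives
$$
L(b)=A\Big(b+\frac1\kappa\Big),\qquad H'\Big(b+\frac1{\ell+\kappa}\Big)\le K(b)\le H'\Big(b+\frac1\ell\Big).\tag{4}
$$
The individual rivals no longer appear. The left inequality is an equality for a pure fringe, and the right one is an equality for a single rival.

**Lemma 4.** *Let $(L,K)$ and $(\tilde L,\tilde K)$ come from equilibria of two markets with the same $A$. Let $\theta\in\{0,1\}$, and suppose that for $b>r$,*
$$
K(b)\ge H\Big(b+\frac1{\ell+\theta\kappa}\Big),\qquad \tilde K(b)\le H\Big(b+\frac1{\tilde\ell+\theta\tilde\kappa}\Big).
$$
*Suppose also that either $K(r)\ge\tilde K(r)$, or $\theta=0$ and $L(r)\ge\tilde L(r)$. Then $K\ge\tilde K$.*

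*Proof.* Otherwise let $(a,c)$ be a component of $\{b>r:K(b)<\tilde K(b)\}$. Both landscapes equal $1$ at $\bar u$, so $c\le\bar u$ and $K(c)=\tilde K(c)$. On $(a,c)$ the hypotheses force $\ell+\theta\kappa>\tilde\ell+\theta\tilde\kappa$. Hence
$$D=\log(LK^\theta)-\log(\tilde L\tilde K^\theta)$$
satisfies $D(a)<D(c)$.

The function $\log(K/\tilde K)$ is negative on $(a,c)$ and zero at $c$. So $\kappa>\tilde\kappa$ at points arbitrarily close to $c$. At those points $L\le\tilde L$ by (4). By continuity, $D(c)\le0$.

If $K(a)=\tilde K(a)$, then likewise $\kappa<\tilde\kappa$ at points arbitrarily close to $a$, so $D(a)\ge0$. If not, then $a=r$ and the second boundary condition applies, which again gives $D(a)\ge0$. This contradicts $D(a)<D(c)$. □

*Proof of Theorem 2, except for existence and (iii).* For the lower bound, apply Lemma 4 with $\theta=1$, taking $(\tilde L,\tilde K)$ from any equilibrium of the fringe market. The boundary condition holds because $K(r)\ge H'(r)\ge H(r)=\tilde K(r)$.

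For the upper bound, use $\theta=0$. Take $(L,K)$ from any equilibrium of the single-rival market, and $(\tilde L,\tilde K)$ from the given market. If $\tilde K(r)>K(r)$, then $\tilde K(r)>H'(r)$, so some rival in the given market has an atom at $r$. Lemma 3(a) then gives $\tilde L(r)=A(r)\le L(r)$.

Applying each bound to the extreme market itself proves uniqueness. □

Appendix A.3 completes the proof.

**Corollary 1.** *Among markets with $H'=H$, the smallest and largest equilibrium profits of bidder $0$ at value $u$ are $\max_b(u-b)K_\infty(b)$ and $\max_b(u-b)K_1(b)$. Against the rivals' equilibrium strategies in all markets with $H'\ge H$, best responding to $K_\infty$ maximizes worst-case profit, both value by value and ex ante.*

*Proof.* A bid $b>r$ wins with probability $K(b)$, and the bid $r$ wins with probability between $H'(r)$ and $K(r)$. The first claim now follows from Theorem 2. Since $K_\infty(r)=H(r)$, the fringe market is worst for all bids at once, which gives the second. □

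## 4. Connections with Existing Literature

Definitions 1 and 2 adapt those of [19]. Maxmin bidding equilibria go back to Lo [14] and to Levin and Ozdenoren [13], who study ambiguity about the number of identical bidders; see also [1]. The function $s$ is the classical symmetric bid function [18].

The closest result to Theorem 1 is that of Gretschko and Mass [5]. They characterize worst-case equilibria when bidders know only the support and mean of their rivals' values. Kasberger [9] and Kumar and Mouchtaki [11] use regret criteria. The recent paper [23] proves existence of approximate interim robust equilibria and studies their welfare. Our ambiguity is of a different kind: it concerns the factorization of an observed distribution, and each bidder privately knows one factor. Tang and Wang [20] study a *seller* who knows only the distribution of an order statistic.

The closest result to Theorem 2 is Lebrun's comparison theorem for two groups of identical bidders [12]; see also [10]. The crossing argument in Lemma 4 is in that tradition. What is added is (4), which reduces any number of different rivals to two functions. Mergers and coalitions have been studied for power families of distributions [22] and numerically [3, 15], and weak asymmetry by perturbation [4]. Cantillon [2] compares revenues while holding the distribution of the highest value fixed. We know of no earlier sharp bounds on a bidder's landscape over all factorizations.

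We claim no novelty for Lemma 3. The inversion formula is familiar from [6], and the convexity corresponds to the monotonicity of the bid-to-value mappings of Jin and Lu [7]. Our fringe plays the role of their pseudo bidder.

## 5. Examples

**Example 1 (Power distributions).** Let $0<r<\bar u=1$, $F(u)=u^m$ and $A(u)=u^c$, with $0<c<m$. Then
$$s(z)=\frac{mz+r^{m+1}z^{-m}}{m+1}.$$
The derivative of the objective in (2) has the sign of $m(u-z)-c(u-s(z))$. This decreases in $z$ because $s'<1$, and it changes sign on $(r,u)$. So the robust bid $b$ satisfies
$$
(m-c+1)\,b=(m-c)\,u+\frac{r^{m+1}}{z^m},\qquad z=\frac{(m-c)u+cb}{m}.
$$
For two uniform bidders ($m=2$, $c=1$) this reads $b=u/2+2r^3/(u+b)^2$. The Nash bid is $u/2+r^2/(2u)$. Since $(u+b)^2>4ur$, the robust bid is strictly *lower*. Ambiguity about composition can therefore act in the opposite direction from the ambiguity of [19], which raises bids.

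**Example 2 (A partial merger can hurt the outsider).** Theorem 2 cannot be obtained by merging rivals one step at a time. Let $A\equiv1$, so that bidder $0$ is an unexpected entrant. Take $P\in\mathcal D$ with $P(r)<1$ and $c:=\max\{u:P(u)=P(r)\}>r$.

Suppose first that the rivals are two large bidders with distribution $P$. Their bid distributions coincide by Theorem 2(i). By Lemma 3(a), neither has an atom at $r$, so $K(r)=P(r)^2$.

Now replace one of them by a fringe with distribution $P$. Let $\hat L$ and $\hat K$ be the bid distributions of the large rival and of the fringe, with logarithmic right derivatives $\ell$ and $\kappa$. By (4),
$$\hat L=P(b+1/\kappa)\ge P(b+1/(\ell+\kappa))=\hat K.$$
Convexity of $1/\hat K$ gives $\hat K(b)>P(r)$ for $b>r$, so both arguments of $P$ exceed $c$.

If $\hat L(r)=P(r)$, both arguments tend to $c$ as $b\downarrow r$. Then $\ell\to0$ and $\kappa\to1/(c-r)$, so $\hat L<\hat K$ just above $r$, a contradiction. Hence $K(r)>P(r)^2$. Merging the fringe thus lowers the entrant's winning probability near the reserve. See Thomas [21] for related merger effects with two-point distributions.

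## 6. Discussions on Small Bidders

Section 6 of [19] argues that a symmetric formula can be used when every bidder rarely wins. In our model only the user of the formula needs to be small.

**Proposition 1.** *Let $\bar F=F$, $A\in\mathcal A$ and $H=F/A$. Let $\alpha=\int_{(r,\bar u]}H\,dA$ be the bidder's second-price winning probability. In the equilibrium of Theorem 1, bidding $s(u)$ instead of $\beta_A(u)$ lowers worst-case profit by at most $\alpha(u-r)$.*

*Proof.* Here $H_A=H$, and $H(z)-F(z)=H(z)(1-A(z))\le\alpha$. By (1), the maximum in (2) is at most $I(u)+\alpha(u-r)$. The bid $s(u)$ earns $(u-s(u))H(u)\ge I(u)$. □

Being small does not make the landscape predictable. For $A\equiv1$ and $H=F$, the bounds of Theorem 2 are $K_\infty=F\circ s^{-1}$ and $K_1\equiv1$, because a single rival bids the reserve. The symmetric formula describes the worst case exactly, but the actual landscape can be far more favorable.

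## 7. Conclusions and Future Work

Second-price data determine an explicit robust equilibrium among heterogeneous bidders, and they determine the exact extremes of the landscape generated by informed rivals.

Several questions remain. Our uniqueness statement concerns deterministic policies under Definition 1 and Assumption 2. We do not claim uniqueness in Theorem 1(ii) or (iii). Our heterogeneous GDRNE is for ambiguity about composition together with a confidence band, rather than for the strategy-dependent $L^p$ ball of [19]. Corollary 1 holds the rivals at their equilibrium strategies. Correlated values, and bidders who distort their second-price bids to influence $F$, are natural next steps.

## Appendix A. Proofs of Main Results

### Appendix A.1. Proof of Theorem 1: Necessity

Fix a DRNE. By Lemma 1, all bid functions are nondecreasing. Define
$$\varphi(b)=\sup\big(\{r\}\cup\{u\in(r,\bar u]:\sigma(u)<b\}\big),$$
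and define $\varphi_A$ from $\beta_A$ in the same way. Fringe values below $\varphi(b)$ bid less than $b$, and those above it bid at least $b$. The function $\varphi$ is nondecreasing and left-continuous. It jumps at $c$ only if an interval of fringe values bids $c$.

With $G_A=A\circ\varphi_A$ we have
$$
W^M=(C\circ\varphi)\prod_jG_{A_j},\qquad W\le G_AW_A.\tag{5}
$$
Let $R=W/(F\circ\varphi)$. The market $(\,;F)$ shows that $R\le1$. Our aim is to prove $R\equiv1$.

**Lemma 5.** *Let $b>r$ be a continuity point of $\varphi$.*

(a) *$R\le R(b)$ on a right neighborhood of $b$.*

(b) *If $c>b$ and $\varphi(c)=\varphi(b)$, then $W(c+)=W(b)$.*

*Proof.* Put $z=\varphi(b)$. Let $k$ be the least integer for which some sequence of admissible markets $M_m$, each with exactly $k$ large bidders, has $W^{M_m}(b)\to W(b)$. Such a $k$ exists because $n$ is finite.

Write $A_1,\dots,A_k$ for the large bidders of $M_m$ and $P$ for their product, suppressing $m$. By Lemma 2(a), we may take the fringe of $M_m$ to be $H_P$.

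If $k=0$, then $R(b)=1$, so (a) holds. In (b), $W(c)\le F(z)=W(b)$, so no fringe value bids $c$. Then $\varphi(c+)=z$ and $W(c+)\le F(z)=W(b)$. Assume from now on that $k\ge1$.

*Step 1: each large bidder overbids the fringe by a fixed amount.* Put $z_j=\varphi_{A_j}(b)$ and $t=\min(z,z_j)$. By Lemma 2(b) and (c),
$$
H_{P/A_j}(z)\le H_{P/A_j}(t)\frac{F(z)}{F(t)}\le A_j(z_j)H_P(z)\frac{F(z)}{F(t)}.
$$
So deleting bidder $j$ and using the fringe $H_{P/A_j}$ gives an admissible market, and multiplies $W^{M_m}(b)$ by at most $F(z)/F(t)$. By minimality of $k$, this factor cannot tend to $1$ along any subsequence. Hence there is $\eta>0$ with $z_j\le z-2\eta$ for all $j$ and all large $m$.

*Step 2: the first large bid from $b$ upward.* Choose $\delta_m\in(0,\eta]$ so that
$$\prod_jA_j(z_j+\delta_m)\le(1+1/m)\prod_jA_j(z_j).$$
Let $x_m=\min_j\beta_{A_j}(z_j+\delta_m)$. Let $i$ attain the minimum, and put $u_m=z_i+\delta_m$. Then
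$$b\le x_m<u_m\le z-\eta.$$
For $x\in[b,x_m]$ we have $\varphi_{A_j}(x)\le z_j+\delta_m$ for every $j$. By (5) and Lemma 2(b), there are $\varepsilon_m\to0$ with
$$
W(x)\le W^{M_m}(x)\le(1+\varepsilon_m)R(b)F(\varphi(x)),\qquad b\le x\le x_m.\tag{6}
$$
For $y\in[r,b]$, apply (5), then the optimality of $x_m$ at value $u_m$, and then (6):
$$
\begin{aligned}
(u_m-y)W(y)&\le G_{A_i}(y)\,(u_m-y)W_{A_i}(y)\\
&\le G_{A_i}(x_m)\,(u_m-x_m)W_{A_i}(x_m)\\
&\le (u_m-x_m)W^{M_m}(x_m)\\
&\le(1+\varepsilon_m)(u_m-x_m)R(b)F(\varphi(x_m)).
\end{aligned}\tag{7}
$$
Pass to a subsequence with $u_m\to u$ and $x_m\to x^*$. Then $r<b\le x^*\le u<z$.

*Step 3: proof of (a).* Suppose $x^*=b$. Since $\varphi$ is continuous at $b$, (7) gives $(u-y)W(y)\le(u-b)W(b)$ for all $y\in[r,b]$. As $u<z$, we have $\sigma(u)<b$. Taking $y=\sigma(u)$ shows that $b\in\mathrm{BR}_W(u)$. By Lemma 1(b), every fringe value above $u$ bids at least $b$. Thus $z\le u$, a contradiction.

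So $x^*>b$, and (6) gives
$$W(x)\le R(b)F(\varphi(x)),\qquad b\le x<x^*.\tag{8}$$
This proves (a).

*Step 4: proof of (b).* With $y=b$, (7) reads
$$(u_m-b)F(z)\le(1+\varepsilon_m)(u_m-x_m)F(\varphi(x_m)).$$
Since $b<x^*\le u$, it follows that
$$\liminf_mF(\varphi(x_m))>F(z).\tag{9}$$
If $\varphi(c)=z$, then $x_m>c$ for large $m$, and (6) gives $W(c)\le W(b)$. Hence no fringe value bids $c$, and $\varphi(c+)=z$. Now (9) forces $x^*>c$. Letting $x\downarrow c$ in (8) gives $W(c+)\le W(b)$. The reverse inequality holds by monotonicity. □

We finish the proof in four steps.

*$W$ is continuous on $(r,\infty)$.* Suppose $W(c+)>W(c-)$. By Lemma 1(c), no fringe value bids in some interval $(c-h,c)\subset(r,\infty)$. Then $\varphi$ is constant on $(c-h,c]$. For any $b\in(c-h,c)$, Lemma 5(b) gives $W(c+)=W(b)\le W(c-)$, a contradiction.

*$R\equiv1$.* On $(r,\infty)$ the function $R$ is now left-continuous and satisfies $R(b+)\le R(b)$. Let $E$ be the countable set of jumps of $\varphi$. Suppose $r<a<c$ and $R(a)<R(c)$. Choose $t\in(R(a),R(c))\setminus R(E)$, and let
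$$b=\sup\{x\in[a,c]:R(x)\le t\}.$$
Left-continuity gives $R(b)\le t$, so $b<c$. Since $R>t$ on $(b,c]$, also $R(b)\ge R(b+)\ge t$. Thus $R(b)=t$, so $b\notin E$, and Lemma 5(a) is contradicted.

Therefore $R$ is nonincreasing on $(r,\infty)$. All bids are below $\bar u$, so $R=1$ on $[\bar u,\infty)$. Together with $R\le1$ and $W(r)=F(r)$, this gives $W=F\circ\varphi$ on $[r,\infty)$.

*$\sigma=s$.* If an interval of fringe values bid $c$, then $W(c+)>W(c)$, because $F$ is strictly increasing. A slightly higher bid would then be better. So $\sigma$ is strictly increasing, and $W(\sigma(u))=F(u)$.

The optimal profit $\Pi(u)=(u-\sigma(u))F(u)$ satisfies $\Pi(u')\ge\Pi(u)+(u'-u)F(u)$ for all $u,u'$. Hence $\Pi'=F$. Since $\Pi(r+)=0$, we obtain $\Pi=I$. That is, $\sigma=s$ and $\varphi=s^{-1}$.

*Large bidders satisfy (2).* If $M=(A,A_2,\dots,A_k;C)$ is admissible, so is $(A_2,\dots,A_k;AC)$. By (5),
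$$A(\varphi(b))\,W_A^M(b)\ge W(b)=F(\varphi(b)).$$
Thus $W_A(s(x))\ge F(x)/A(x)$ for all $x\in[r,\bar u]$. Since $W_A$ is nondecreasing, $W_A\ge H_A\circ s^{-1}$. The market $(A;H_A)$ gives equality. Section 3.1 showed that the best responses to $H_A\circ s^{-1}$ are exactly (2). □

### Appendix A.2. Proof of Lemma 3

(a) Each bidder's winning probability, ties included, is positive and nondecreasing in its bid, so Lemma 1 applies.

Suppose that two large bidders have an atom at the same $c\ge r$, or that the fringe has an atom at $c$. A bidder at $c$ then loses a tie with positive probability, and gains by bidding slightly more.

Suppose that one large bidder alone has an atom at $c>r$. By Lemma 1(c), almost surely nobody else bids in some interval $(c-h,c]$. That bidder then gains by lowering its bid. This proves (a).

Put $W_i=B/B_i$ and $W_f=B$. The function $W_j$ is the winning probability of $j$, except at $r$ when another bidder has an atom there. In that case $j$ almost surely does not bid $r$. By continuity, the bids of every $j$ lie almost surely in $\mathrm{BR}_{W_j}(u)$.

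(b) Call $j$, a large bidder or the fringe, *active* at $b>r$ if $b$ is in the support of $B_j$. By continuity and boundedness of values, $b\in\mathrm{BR}_{W_j}(u)$ for some $u>b$. With $t_j=1/(u-b)>0$, this says
$$
\frac{W_j(b)}{W_j(b+h)}\ge1-t_jh.\tag{10}
$$

Suppose $1/W_i$ is not convex, where $i=f$ is allowed. Then it exceeds one of its chords. Let $b$ be the largest point at which the excess is maximal. For some real $t$ and all small $|h|$,
$$
\frac{W_i(b)}{W_i(b+h)}\le1-th,\quad\text{strictly if }h>0.\tag{11}
$$
If $i$ were active at $b$, then (10) and (11) would give $t=t_i$, contradicting strictness. So $B_i$ is constant near $b$, and (11) holds with $B$ in place of $W_i$. By the same argument, the fringe is inactive at $b$.

Let $S$ be the set of active large bidders, and let $k=|S|$. If $k=0$, then $B$ is locally constant, contrary to (11). If $S=\{j\}$, then $W_j$ is locally constant, contrary to (10) for $h<0$. So $k\ge2$.

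For $j\in S$ and small $h<0$,
$$1-t_jh\le \frac{W_j(b)}{W_j(b+h)}\le \frac{B(b)}{B(b+h)}\le1-th,$$
so $0<t_j\le t$. Near $b$, the product $\prod_{j\in S}W_j$ is a constant multiple of $B^{k-1}$. Hence, for small $|h|$,
$$
\prod_{j\in S}(1-t_jh)\le(1-th)^{k-1},\quad\text{strictly if }h>0.\tag{12}
$$
Comparing derivatives at $h=0$ gives $\sum_{j\in S}t_j=(k-1)t$. Concavity of the logarithm gives $1-t_jh\ge(1-th)^{t_j/t}$. Multiplying over $S$ contradicts the strictness in (12).

(c) The regularity follows from (b). Fix $j$ and $b>r$, and let $\omega$ be the right derivative of $\log W_j$ at $b$. Convexity gives
$$W_j(b)/W_j(x)\ge1-\omega(x-b)\qquad\text{for all }x\ge r.$$
If $\omega>0$, this says that $b\in\mathrm{BR}_{W_j}(b+1/\omega)$. By Lemma 1(b), values below $b+1/\omega$ bid at most $b$, and values above it bid at least $b$. If $\omega=0$, then $W_j$ is constant on $[b,\infty)$, and all values bid at most $b$. There is no atom at $b$, so the identities follow. □

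### Appendix A.3. Proof of Theorem 2: Existence and Convergence

We use the following special case of the existence theorem of Reny and Zamir [17]. A first-price auction with a reserve, an option not to bid, uniform tie-breaking, and finitely many bidders with independent, bounded, atomless private values has an equilibrium.

To apply it, spread each mass $A_j(r)$ uniformly over $[r-1,r]$. Values below $r$ almost surely stay out, since otherwise one of them would win at a loss with positive probability. Thus every ordinary auction has an equilibrium.

Take any equilibrium with $N$ rivals of distribution $H^{1/N}$. Let $L_N$ be the bid distribution of bidder $0$, and $K_N$ its landscape. The functions $1/K_N$ and $1/(L_NK_N)$ are convex and uniformly bounded. So every subsequence has a further subsequence along which they converge, locally uniformly on $(r,\infty)$, to convex functions $1/K$ and $1/(LK)$. Extend $L$ and $K$ to $r$ by continuity, and let $\ell,\kappa$ be their logarithmic right derivatives.

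Each rival has $H(r)^{1/N}\le B_j\le1$. Hence the convex functions $1/W_j$ converge to $1/(LK)$, uniformly in $j$. One-sided derivatives of convergent convex functions converge wherever the limit is differentiable. Lemma 3(c) therefore gives
$$
L(b)=A\Big(b+\frac1\kappa\Big),\qquad K(b)=H\Big(b+\frac1{\ell+\kappa}\Big)\tag{13}
$$
outside a countable set. By right-continuity, (13) holds for all $b>r$.

We claim that $K(r)=H(r)$. Clearly $K(r)\ge H(r)$. If the inequality is strict, choose $u_1>r$ and $q$ with $H(u_1)<q<K(r)$. By Lemma 3(a), $K_N(r)\le H(r)^{1-1/N}<q$ for large $N$. So there are $b_N$ with $K_N(b_N)=q$, and $b_N\to r$.

Since $q>H(u_1)$, some rival with a value $u_N>u_1$ has an optimal bid of at most $b_N$. Comparing that bid with a fixed $b\in(r,u_1)$ gives, for large $N$,
$$
(u_N-b)L_N(b)K_N(b)\le(u_N-r)L_N(b)\,q\,H(r)^{-1/N}.
$$
Hence $(u_1-b)K(b)\le(u_1-r)q$. Letting $b\downarrow r$ gives $K(r)\le q$, a contradiction.

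Now consider the fringe market. Let bidder $0$ bid $\min\mathrm{BR}_K(u)$, and let fringe bidders bid $\min\mathrm{BR}_{LK}(u)$. By (13) and the argument for Lemma 3(c), the induced distribution $\hat L$ of bidder $0$'s bid satisfies $\hat L(b-)\le L(b)\le\hat L(b)$ for $b>r$. Since $L$ is continuous, $\hat L=L$. Likewise, the highest fringe bid has distribution $K$.

Because $K(r)=H(r)$, fringe bids almost surely exceed $r$. So bidder $0$ wins with probability $K(b)$. A fringe bidder wins with probability $L(b)K(b)$ for $b>r$, and with at most this probability at $b=r$. The strategies are therefore an equilibrium.

This proves existence in the fringe market. Its landscape $K_\infty$ is unique by Section 3.2, so all subsequential limits coincide and $K_N\to K_\infty$ on $(r,\infty)$. Convergence at $r$ follows from $H(r)\le K_N(r)\le H(r)^{1-1/N}$. □
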